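# Lipschitz, time-invariant, almost global exponential regulation of nonholonomic systems, with sharp decay rates up to class $C^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a time-invariant state-feedback can drive a nonholonomic system to zero when, as in the energy pumping-and-damping design of Yi, Ortega and Zhang, a null set of initial conditions is given up. For every smooth, completely nonholonomic kinematic model on $\mathbb R^n$ we construct a bounded, *globally Lipschitz* static feedback that makes the origin Lyapunov stable and makes almost every trajectory converge *exponentially*, with a constant that depends on the initial condition. For $C^{1,\alpha}$ feedback, $0<\alpha\le1$, the best possible decay is $t^{-1/\alpha}$. For $C^2$ feedback the supremum of the attainable exponents is one. These rates depend neither on the dimension nor on the degree of nonholonomy. By contrast, smooth designs that dissipate a nondegenerate energy can beat $t^{-1/2}$ only on a null set. For class $C^k$, $k\ge3$, our upper and lower bounds do not match.

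## 1. Introduction

Brockett's condition [4] prevents a nonholonomic system from being asymptotically stabilized by continuous, time-invariant feedback. The familiar designs that get around this obstruction at an exponential rate pay for it in regularity. Astolfi's law for chained systems [1] divides by a state coordinate. The polar-coordinate laws of [14] give a closed loop that is neither Lipschitz nor Lyapunov stable in Cartesian variables. The laws of [7, 8] are time-varying and not Lipschitz. M'Closkey and Murray [8] proved that exponential *stability* in the Euclidean norm excludes Lipschitz feedback, even if it is time-varying.

Yi, Ortega and Zhang [15] keep the feedback smooth, time-invariant and globally defined, and weaken the objective instead. The origin must be Lyapunov stable and attract all initial conditions outside a nowhere dense null set. Using energy pumping-and-damping (EPD), a principle known from pendulum swing-up [2], they solve this problem for the nonholonomic integrator. Almost global stabilizers of general systems had been obtained by Rifford [10]; see also [11]. To our knowledge, these works do not relate the decay rate to the regularity of the feedback at the origin.

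The controller of [15] is compared there with Astolfi's exponentially convergent one, but its own trajectories decay only like $t^{-1/2}$ (Section 5). The theorem of [8] does not explain this, since it concerns estimates that hold for all initial conditions. This leads to the following problem.

- Among static feedbacks of a given regularity that achieve almost global regulation in the sense of [15], find the fastest possible decay.

For every smooth, completely nonholonomic kinematic model on $\mathbb R^n$ we prove the following.

| Feedback | Attained from almost every initial condition | Possible only on a null set |
|---|---|---|
| Lipschitz | $O(e^{-t})$ | faster than every exponential |
| $C^1$ | any prescribed subexponential rate | exponential |
| $C^{1,\alpha}$, $0<\alpha\le 1$ | $O(t^{-1/\alpha})$ | $o(t^{-1/\alpha})$ |
| $C^2$ | $O(t^{-p})$, any prescribed $p<1$ | $o(t^{-1})$ |

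The mechanism is to use pumping as an *amplifier*. Near the origin the inputs have little authority over the unactuated coordinates, which is why the gains in [1] blow up. We insert a tiny copy of the required correction into the actuated coordinates, pump it up with a bounded gain, and then damp it out. Using instability to magnify small controls is familiar from the control of chaos [12]. The global step rests on Rantzer's density criterion and its convexity [9].

Section 2 formulates the problem and proves the speed limits. Section 3 gives the local design, which Section 4 makes almost global. Section 5 returns to the systems of [15], and Section 6 contains concluding remarks.

**Notation.** $|\cdot|$ is the Euclidean norm or the induced operator norm. *Smooth* means $C^\infty$, and *null* refers to Lebesgue measure. The letter $C$ denotes positive constants, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. We fix a smooth $\varphi\ge0$ of integral one supported in $(-1,1)$. We also fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

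## 2. Speed Limits for the Regulation of Nonholonomic Systems

Throughout the paper we consider

$$\dot x=S(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad m<n. \tag{1}$$

The matrix $S$ is smooth and has rank $m$ everywhere. Its columns $S_i$ and their iterated Lie brackets span $\mathbb R^n$ at every point. A vector field is *horizontal* if it takes values in the range of $S$.

A *regulator* is a locally Lipschitz feedback, with $u(0)=0$, that makes the origin Lyapunov stable and makes every solution starting outside a closed null set $\mathcal I$ converge to zero. Such a set is nowhere dense, as required in [15].

A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at zero. We write $u\in C^{1,\omega}$ if $|Du(x)-Du(x')|\le C\omega(|x-x'|)$ on each ball. The associated rate $\rho_\omega$ is defined by

$$\dot\rho_\omega=-\rho_\omega\,\omega(\rho_\omega),\qquad\rho_\omega(0)=1. \tag{2}$$

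It tends to zero, more slowly than every exponential. For $\omega(r)=r^\alpha$ it equals $(1+\alpha t)^{-1/\alpha}$.

**Proposition 1.** Consider (1) with a $C^1$ feedback satisfying $u(0)=0$, and put $f=Su$.

- **L1.** Suppose $|Du(x)-Du(0)|\le C\omega(|x|)$ near zero, for a modulus $\omega$. There is $c>0$ such that the initial conditions for which $|x(t)|\le\rho_\omega(ct)$ for all large $t$ form a null set.
- **L2.** Suppose $u$ is smooth, and a smooth function $H$ satisfies $\nabla H(0)=0$, $\nabla^2H(0)>0$ and $\nabla H^\top f\le0$ near zero. Then, apart from a null set of initial conditions, every solution converging to zero satisfies $\liminf_{t\to\infty}t^{1/2}|x(t)|>0$.

*Proof.* **L1.** The matrix $\Gamma=Df(0)=S(0)Du(0)$ is singular. Since $\omega(r)\ge\omega(1)r$ for $r\le1$, we have $|Df(x)-\Gamma|\le C\omega(|x|)$ near zero.

Write $\mathbb R^n=E_+\oplus E_-$, where $E_+$ corresponds to the eigenvalues of $\Gamma$ with nonnegative real part and $E_-$ to the others. Then $q=\dim E_+\ge1$. Let $\pi$ be the projection onto $E_+$. Choose $\gamma>0$ and an inner product, with norm $\|\cdot\|$, for which the splitting is orthogonal and

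$$\langle\Gamma v,v\rangle\ge-\gamma\|v\|^2\ \text{ on }E_+,\qquad \langle\Gamma v,v\rangle\le-3\gamma\|v\|^2\ \text{ on }E_-.$$

Let $U$ be a small closed ball about zero on which $\|Df-\Gamma\|<\gamma$. Suppose $\dot v=(\Gamma+R(t))v$ with $\|R\|<\gamma$. Whenever $\|v_+\|=\|v_-\|\neq0$,

$$\tfrac12\tfrac{d}{dt}\big(\|v_+\|^2-\|v_-\|^2\big)\ge(\gamma-\|R\|)\|v\|^2>0 .$$

So the cone $\|v_-\|\le\|v_+\|$ is invariant. This applies to the difference of two solutions that stay in $U$, and to the variational equation along such a solution.

Let $\phi_t$ be the flow and $W(t)=\pi D\phi_t|_{E_+}$. Along a solution that stays in $U$, the cone property shows that $W$ is invertible and $\dot WW^{-1}=\Gamma|_{E_+}+O(\omega(|x(t)|))$. The trace of $\Gamma|_{E_+}$ is nonnegative, so for some $C_1>0$

$$\det W(t)\ge\exp\Big(-C_1\int_0^t\omega(|x(t')|)\,dt'\Big). \tag{3}$$

Put $c=2C_1$. For $T\in\mathbb N$, let $Z_T$ be the closed set of points whose solution stays in $U$ and satisfies $|x(t)|\le\rho(t):=\rho_\omega(c(t+T))$ for all $t\ge0$. By (2) and (3), $\det W(t)\ge(\rho(t)/\rho(0))^{1/2}$ on $Z_T$.

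Let $Z$ be the intersection of $Z_T$ with a translate of $E_+$. The cone property makes $\pi\circ\phi_t$ injective on $Z$, and its image lies in a ball of radius $C\rho(t)$. Changing variables gives

$$\operatorname{vol}_q(Z)\,\big(\rho(t)/\rho(0)\big)^{1/2}\le C\rho(t)^q .$$

Letting $t\to\infty$ yields $\operatorname{vol}_q(Z)=0$, so $Z_T$ is null by Fubini's theorem. The set in L1 is contained in $\bigcup_T\phi_T^{-1}(Z_T)$, which is also null.

**L2.** Normalize $H(0)=0$. The origin is stable, so $E_+$ is the centre subspace. The centre manifold theorem [5] gives a locally invariant $C^4$ manifold tangent to $E_+$. By stability, each solution starting near zero differs by an exponentially decaying term from a small solution on this manifold [5].

Let $\Pi=\nabla^2H(0)|_{E_+}$ and $\Gamma_+=\Gamma|_{E_+}$. Dissipation gives $\Pi\Gamma_++\Gamma_+^\top\Pi\le0$. Since

$$\operatorname{tr}\big[\Pi^{-1}(\Pi\Gamma_++\Gamma_+^\top\Pi)\big]=2\operatorname{tr}\Gamma_+=0,$$

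this matrix vanishes. Thus the restriction of $\dot H$ to the centre manifold has no quadratic part. Its cubic part is then nonpositive and odd, hence zero.

It follows that $\dot H\ge-CH^2$ on the manifold, and its nonzero solutions satisfy $\liminf t^{1/2}|x(t)|>0$. Every solution converging to zero therefore obeys this bound or converges exponentially. The second case is null by L1. ∎

**Remark 1.** Claim L2 covers the passivity-based designs for regulation to zero in [15, Proposition 1], whatever smooth interconnection and damping matrices are chosen.

## 3. Local Design via Pumping-and-Damping Pulses

We need coordinates built around a horizontal curve with controllable linearization. Put $d=n-m$. The following lemma is a variant of the existence of nonsingular controls [6, 13], and is proved in Appendix A.

**Lemma 1.** There is a smooth chart $x=\Phi(s,y,z)$, with $(s,y,z)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^d$ and $\Phi(0)=0$, in which a velocity is horizontal if and only if

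$$\dot z=A(s,y,z)\,y\,\dot s+B(s,y,z)[y,\dot y]. \tag{4}$$

Here $A$ is a smooth matrix and $B$ is a smooth family of bilinear maps. Moreover, for some $L\ge1$,

$$a(s):=A(s,0,0)=\sum_{j<L}a_js^j+O(s^L),\qquad\operatorname{rank}\,[a_0\ \cdots\ a_{L-1}]=d. \tag{5}$$

The coordinate $s$ will serve as a clock, $y$ as the amplifier, and $z$ is the error to be removed.

**Proposition 2.** Fix an integer $k\ge2$. For some $s_0>0$, the cone
$$\mathcal W=\{0<s<s_0,\ |(y,z)|<s\}$$
carries a smooth horizontal field $F$, along which $\dot s=-s$, and contains an open set $\mathcal G$, with the following properties.

- **S1.** $F(x)=-x+O(|(y,z)|+s^2)$, and $|D^jF(x)|\le C|x|^{1-j}$ for $0\le j\le k$.
- **S2.** Solutions starting in $\mathcal G$ stay there for all $t\ge0$, and $|(y,z)|\le s^2$ on $\mathcal G$.
- **S3.** Every neighbourhood of the origin contains an orbit segment that starts on $\{|(y,z)|=s/2\}$ and ends in $\mathcal G$.
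- **S4.** Almost every solution either leaves $\mathcal W$ in finite time or enters $\mathcal G$.

*Proof.* Put $\tau=-\log s$, so that $\dot\tau=1$, and set

$$\theta=\frac1{4L},\qquad Q=L+1,\qquad N=9Q(k+2),\qquad\Lambda=\frac{3LN}{\theta}.$$

We take $s_0=e^{-T_0}$ with $T_0$ sufficiently large. The constants below do not depend on $T_0$, on the cycle, or on the radii introduced in Step 3.

*Step 1: the schedule.* Let $T_\nu=(1+\theta)^\nu T_0$, and call $[T_\nu,T_{\nu+1}]$ a *cycle*. Its *scale* is $\epsilon=\epsilon_\nu=e^{-T_\nu}$, and $\epsilon^{5/4}\le\epsilon^{1+\theta}\le s\le\epsilon$ on it. Put $\Delta=\theta T_\nu/(3L)$, so that $e^{-\Lambda\Delta}=\epsilon^N$. Divide the cycle into $L$ consecutive *pulses*

$$I_i=[\tau_i-\Delta,\ \tau_i+2\Delta],\qquad i=1,\dots,L.$$

Let $\lambda(\tau)$ be the convolution of $\varphi$ with the step function that equals $+\Lambda$ on the first third of every pulse (pumping) and $-\Lambda$ elsewhere (damping). All derivatives of $\lambda$ are bounded, and on $I_i$

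$$G_i(\tau):=\exp\int_{\tau_i}^\tau\lambda\ \asymp\ e^{-\Lambda|\tau-\tau_i|}. \tag{6}$$

For $|\tau-\tau_i|\le\Delta-1$ we have $G_i(\tau)=g(\tau-\tau_i)$, where $g(t)\asymp e^{-\Lambda|t|}$ is one fixed function.

*Step 2: deadbeat gains.* The first-order effect of the $i$th pulse on $z$ is described by the matrix

$$b_i=\int_{I_i}e^{-\tau}a(e^{-\tau})G_i(\tau)\,d\tau .$$

Put $\sigma_i=e^{-\tau_i}$ and $\mu_j=\int_{\mathbb R}e^{-(j+1)t}g(t)\,dt$, which is finite and positive for $j<L$. The tails $|t|>\Delta-1$ of these integrals are $O(e^{-(\Lambda-L)\Delta})=O(\epsilon^{N-1})$. Hence (5) gives

$$b_i=\sigma_i\sum_{j<L}\mu_ja_j\sigma_i^{\,j}+O(\epsilon^{L+1}).$$

Let $\eta\in\mathbb R^d$ be a unit vector. By (5), the largest coefficient of the polynomial $\sum_j\mu_j\eta^\top a_j\sigma^j$ has norm at least $C^{-1}$. The $L$ nodes $\sigma_i$ and their mutual distances are at least $\epsilon^{1+\theta}$. Lagrange interpolation therefore yields

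$$\max_i|\eta^\top b_i|\ge C^{-1}\epsilon^{(1+\theta)L}-C\epsilon^{L+1}\ge (2C)^{-1}\epsilon^{L+1/4}.$$

Among the columns of $[b_1\cdots b_L]$, choose $d$ whose determinant has the largest absolute value. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. The chosen square matrix thus has an inverse of norm at most $C\epsilon^{-L-1/4}$.

Expand $z$ in this basis. Let $K_iz\in\mathbb R^{m-1}$ list the coefficients of the columns taken from $b_i$, with zeros in the remaining entries. The matrices $P_i=b_iK_i$ satisfy

$$\sum_iP_i=I_d,\qquad P_iP_j=0\ \ (i\ne j),\qquad|K_i|,\,|P_i|\le\epsilon^{-Q}. \tag{7}$$

*Step 3: the vector field.* Give each pulse of each cycle a radius $r_i\in[4^{-i}\epsilon^{8Q},\,2\cdot4^{-i}\epsilon^{8Q}]$, to be selected in Step 6. For $\tau\in I_i$ define

$$w_i(z)=\psi\Big(\frac{|z|-r_i}{\epsilon^{9Q}}\Big)K_iz,\qquad \kappa(\tau,z)=\varphi(\tau-\tau_i+\Delta-1)\,G_i(\tau)\,w_i(z).$$

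The field $F$ is

$$\dot s=-s,\qquad\dot y=\lambda(\tau)y+\kappa(\tau,z),\qquad\dot z=-sAy+B[y,\dot y]. \tag{8}$$

It is smooth on $\mathcal W$, time-invariant because $\tau=-\log s$, and horizontal by (4).

We have $|w_i|\le\epsilon^{7Q}$ and $|D^jw_i|\le C\epsilon^{-9Qj}$. The term $\kappa$ acts only during the first two time units of a pulse, where $G_i$ and its derivatives are $O(\epsilon^N)$. So $\kappa$ and its derivatives in $(\tau,z)$ up to order $k$ are $O(\epsilon^{18Q})=O(s^2)$. Each derivative in $s$ costs a factor $1/s$, and $|x|\asymp s$ on $\mathcal W$. This proves S1.

*Step 4: one pulse.* Consider a solution that lies in $\mathcal W$ during $I_i=[\tau^-,\tau^+]$, and write $z^\pm=z(\tau^\pm)$. Since $|y(\tau_i)|\le1$ and $\kappa=0$ on $[\tau_i,\tau^+]$, (6) gives

$$|y(\tau^+)|\le C\epsilon^{2N}<\tfrac12(\epsilon')^{3N/2}, \tag{9}$$

where $\epsilon'\ge\epsilon^{5/4}$ is the scale of the next pulse.

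Assume now that $|y(\tau^-)|\le\epsilon^{3N/2}$. By (9), this holds whenever the solution has completed the preceding pulse. Variation of constants gives $y=G_iY$, where

$$Y(\tau)=\frac{y(\tau^-)}{G_i(\tau^-)}+\int_{\tau^-}^{\tau}\varphi(t-\tau^--1)\,w_i(z(t))\,dt .$$

The first term is $O(\epsilon^{N/2})=O(\epsilon^{18Q})$. Since $|\dot z|\le C|y|$, we obtain

$$|y|+|\dot y|+|\dot z|\le C\epsilon^{7Q}G_i . \tag{10}$$

Thus $z$ moves by $O(\epsilon^{7Q})$ during the pulse, and by $O(\epsilon^{N+7Q})$ during its first two time units.

Call the pulse *idle* if $|z^-|\ge r_i+2\epsilon^{9Q}$, *active* if $|z^-|\le r_i-2\epsilon^{9Q}$, and *marginal* otherwise. In an idle pulse the integral in $Y$ vanishes, so

$$z^+=z^-+O(\epsilon^{18Q}). \tag{11}$$

In an active pulse $Y=K_iz^-+O(\epsilon^{18Q})$ for $\tau\ge\tau^-+2$. Also $|(y,z)|=O(\epsilon^{7Q})$, so $\dot z=-s\,a(s)y+O(\epsilon^{14Q}G_i)$. The first two time units contribute only $O(\epsilon^N)$, both to $z^+-z^-$ and to $b_iK_iz^-$. Integrating, we get

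$$z^+=(I_d-P_i)z^-+O(\epsilon^{14Q}). \tag{12}$$

*Step 5: proof of S2 and S3.* Suppose the first $i$ pulses of a cycle are active. By (7) and (12), the value of $z$ after them is

$$(I_d-P_1-\dots-P_i)\,z(T_\nu)+O(\epsilon^{13Q}). \tag{13}$$

For $i=L$ the first term is zero. Since $\epsilon_{\nu+1}^{10Q}\ge\epsilon^{12.5Q}$, a cycle of active pulses ends in $\mathcal B_{\nu+1}$, where

$$\mathcal B_\nu=\{\tau=T_\nu,\ |y|<\epsilon_\nu^{3N/2},\ |z|<\epsilon_\nu^{10Q}\}.$$

For a solution starting in $\mathcal B_\nu$, the value (13) is $O(\epsilon^{9Q})$. By induction, all pulses of the cycle are active. Estimate (10), which holds up to any exit time, gives $|(y,z)|\le C\epsilon^{7Q}\le s^2$. The solution therefore remains in $\mathcal W$ and reaches $\mathcal B_{\nu+1}$.

Let $\mathcal G$ be the set of points reached in positive time from $\bigcup_{\nu\ge1}\mathcal B_\nu$. It is open because each $\mathcal B_\nu$ is an open piece of a section transverse to $F$. This proves S2.

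For large $\nu$, take a point of $\mathcal B_\nu$ with $z=0$ and $|y|=\frac12\epsilon_\nu^{3N/2}$. By (9), its backward solution cannot stay in $\mathcal W$ throughout the preceding pulse. It therefore meets $|(y,z)|=s/2$ during that pulse. Its forward solution lies in $\mathcal G$, which proves S3.

*Step 6: proof of S4.* Choose the radii independently and uniformly in their intervals, and fix an initial point. The solution up to the start of a later pulse depends only on the radii of earlier pulses. The probability that this pulse is reached and is marginal is therefore at most $C\epsilon^Q$, which tends to zero as $\nu\to\infty$.

By Fubini's theorem we can fix the radii so that the following holds for almost every initial point. If the solution stays in $\mathcal W$ forever, then some cycle, preceded by a complete pulse, contains no marginal pulse.

Suppose the $i$th pulse of this cycle were idle. Then $|z^-|\ge4^{-i}\epsilon^{8Q}$, while all later radii are at most half this bound. By (11) and induction, all later pulses would be idle, and together they would change $z$ by $O(\epsilon^{18Q})$. This contradicts $|z|<s\to0$. Hence all pulses of the cycle are active, and the solution enters $\mathcal G$ by Step 5. ∎

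## 4. Almost Global Regulation at the Optimal Rate

**Proposition 3.** Consider the system (1). Fix $\delta>0$ and an integer $k\ge2$. There exist a bounded, globally Lipschitz feedback $u$, with $u(0)=0$, and a closed null set $\mathcal I$ such that the following hold.

- **P1.** The feedback is smooth outside the origin, and $|D^ju(x)|\le C|x|^{1-j}$ for $0<|x|\le1$ and $0\le j\le k$.
- **P2.** Every solution satisfies $|x(t)|\le(1+\delta)|x(0)|$ for all $t\ge0$.
- **P3.** Every solution starting outside $\mathcal I$ converges to zero and eventually satisfies $\dot x=-x+O(|x|^2)$. In particular, $|x(t)|=O(e^{-t})$.

*Proof.* Take $F$ and $\mathcal G$ from Proposition 2. Let $\xi$ be the unit vector along $\partial_s\Phi(0)$, and put

$$\mathcal C_\zeta=\big\{0<|x|\le\zeta,\ \big|x/|x|-\xi\big|\le\zeta\big\}.$$

On $\mathcal C_{2\zeta}$ we have $s\asymp|x|$ and $|(y,z)|\le C\zeta s$. By S1 we can fix $\zeta$ so small that $\mathcal C_{2\zeta}\subset\mathcal W\cap\{|(y,z)|<s/2\}$ and $x^\top F<0$ on $\mathcal C_{2\zeta}$. Write $\mathcal C=\mathcal C_\zeta$. The cutoff

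$$\chi(x)=\psi\big(2|x|/\zeta-1\big)\,\psi\big(2\big|x/|x|-\xi\big|/\zeta-1\big)$$

vanishes outside $\mathcal C$ and satisfies $|D^j\chi|\le C|x|^{-j}$. By S2, for small $s_1$ it equals one on the open, forward invariant set $\mathcal G_0=\mathcal G\cap\{s<s_1\}$.

Let $\Sigma_l$ be the sphere $|x|=(1+\delta)^l$, for $l\in\mathbb Z$. Call a smooth horizontal field $X$, defined on an open subset of $\mathbb R^n\setminus\{0\}$, *compatible* if

1. $x^\top X\le0$ on every $\Sigma_l$, and
2. $X$ is a nonnegative multiple of $F$ at every point of $\mathcal C$.

Both conditions are preserved by sums and by nonnegative scalar factors. A *chain* is a finite concatenation of forward orbit segments of compatible fields.

*Step 1: almost every point is joined to $\mathcal G_0$ by a chain.* Let $\Omega_l$ be the open shell between $\Sigma_l$ and $\Sigma_{l+1}$, with $\mathcal C$ removed. It is open and connected, and the fields $\pm S_i$ are compatible on it. By the Chow–Rashevskii theorem, any two of its points are joined by a chain.

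The bracket condition prevents all the $S_i$ from being tangent to an open piece of $\Sigma_l$. Hence some $\pm S_i$ points strictly inward at a point of $\Sigma_l\setminus\mathcal C$. This gives a chain from $\Omega_l$ to $\Omega_{l-1}$.

The field $F$ is compatible on the interior of $\mathcal C_{2\zeta}$, where it is transverse to the spheres. Follow a segment from S3 backward from $\mathcal G_0$ until just after it leaves $\mathcal C$. This gives chains from $\Omega_l$ to $\mathcal G_0$ for arbitrarily negative $l$, and therefore for all $l$.

Finally, by S4, the $F$-orbit of almost every point of $\mathcal C$ either reaches $\mathcal G_0$ within $\mathcal C$ or passes from $\mathcal C$ into some $\Omega_l$. The spheres are null, so the claim follows.

*Step 2: superposition of chains.* Take an orbit segment of duration $T$ of a compatible field $X$, and a smooth density $h_0\ge0$ supported close to its initial point. Transport the density by the flow, so that $\partial_th_t+\operatorname{div}(h_tX)=0$. Then

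$$\operatorname{div}\Big[\Big(\int_0^Th_t\,dt\Big)X\Big]=h_0-h_T .$$

Apply this along a chain from $p$ to $\mathcal G_0$, starting each segment with the final density of the previous one, and add the resulting fields. We obtain a compatible field $J_p$, compactly supported in $\mathbb R^n\setminus\{0\}$, such that

$$\operatorname{div}J_p=h^p-\tilde h^p,\qquad h^p\ge0,\quad h^p(p)>0,\quad\operatorname{supp}\tilde h^p\subset\mathcal G_0 .$$

Countably many of the open sets $\{h^{p}>0\}$, say for $p=p_1,p_2,\dots$, cover almost all of $\mathbb R^n$. Let $S^+=(S^\top S)^{-1}S^\top$. Choose $c_i>0$ so that $c_iJ_{p_i}$ and $c_iS^+J_{p_i}$ have $C^i$ norm at most $2^{-i}$, and put $J=\sum_ic_iJ_{p_i}$.

The field $J$ is compatible and smooth on $\mathbb R^n$, and it vanishes to infinite order at zero. Both $J$ and $S^+J$ are bounded, as is each of their derivatives. Moreover, $\operatorname{div}J>0$ almost everywhere outside $\mathcal G_0$.

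*Step 3: almost every orbit of $J$ meets $\mathcal G_0$.* By condition 1 and Nagumo's theorem, the closed ball bounded by $\Sigma_l$ is forward invariant under $J$. Let $Z$ be the set of its points whose forward orbit misses $\mathcal G_0$. This set is compact and forward invariant, so its images under the forward flow have volume at most that of $Z$. Liouville's formula gives $\int_Z\operatorname{div}J\le0$. Hence $Z$ is null.

*Step 4: the feedback.* Extend $\chi F$ by zero and set

$$f=\chi F+J,\qquad u=S^+f .$$

Since $f$ is horizontal, $Su=f$. Claim S1 and the bounds on $\chi$ and $J$ give P1, boundedness and the global Lipschitz property. Since $x^\top f\le0$ on every $\Sigma_l$, the corresponding balls are invariant, which gives P2.

By condition 2, $f$ is a positive multiple of $J$ wherever $J\neq0$. Every nonconstant orbit segment of $J$ is therefore an orbit segment of $f$. Let $\mathcal I$ be the set of points whose forward $f$-orbit misses $\mathcal G_0$. It is closed, and it is null by Step 3.

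On $\mathcal G_0$ the field $f=F+J$ is a multiple of $F$ by a factor at least one. Solutions thus remain in $\mathcal G_0$ and converge to zero. There S1 and S2 give $f=-x+O(|x|^2)$, which proves P3. ∎

**Remark 2.** There is no conflict with [4] or [8]. The constant in $O(e^{-t})$ depends on $x(0)$, and the origin is not asymptotically stable.

Slowing this feedback down near the origin produces the remaining rates.

**Proposition 4.** Consider the system (1) and fix $\delta>0$. In each of the following cases there is a regulator that is smooth outside the origin, satisfies P2, and has the stated decay outside a closed null set.

- **R1.** For any modulus $\omega$: class $C^{1,\omega}$, with $|x(t)|\le\rho_\omega(t)$ for all large $t$.
- **R2.** For any positive function $\sigma$ with $t^{-1}\log\sigma(t)\to0$: class $C^1$, with $|x(t)|\le\sigma(t)$ for all large $t$.
- **R3.** For any integer $k\ge2$ and $0<p<1/(k-1)$: class $C^k$, with $|x(t)|=O(t^{-p})$.

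*Proof.* Let $u$ be given by Proposition 3. Multiplying it by a continuous function that is smooth and positive outside the origin preserves the orbits, and hence P2 and $\mathcal I$.

**R1.** Put $\tilde\omega(r)=\int\omega(r(2+t))\varphi(t)\,dt$. This function is smooth for $r>0$, with $\omega\le\tilde\omega\le3\omega$ and $r^j|\tilde\omega^{(j)}(r)|\le C\omega(r)$ for $j\le 2$. The feedback $\tilde u=2\tilde\omega(|x|)u$ satisfies

$$|D^j\tilde u(x)|\le C\omega(|x|)\,|x|^{1-j},\qquad j\le2,\quad0<|x|\le1 .$$

It is therefore $C^1$, with $D\tilde u(0)=0$. Let $|x'|\le|x|\le1$. If $|x-x'|\ge|x|/2$, the bound for $j=1$ gives $|D\tilde u(x)-D\tilde u(x')|\le C\omega(|x-x'|)$. Otherwise the bound for $j=2$ gives the same conclusion, because $\omega(r)/r$ is nonincreasing. So $\tilde u\in C^{1,\omega}$.

By P3, a solution starting outside $\mathcal I$ satisfies $|x|\le1$ and $\frac d{dt}|x|\le-\frac32|x|\,\omega(|x|)$ from some time $t_0$ on. Hence $|x(t)|\le\rho_\omega(\frac32(t-t_0))\le\rho_\omega(t)$ for $t\ge3t_0$.

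**R2.** By taking a concave majorant, choose a modulus $\omega\le1$ with $\omega(e^{-t})\ge|\log\sigma(t)|/t$ for large $t$. Then $\rho_\omega(t)\ge e^{-t}$, so (2) gives $-\log\rho_\omega(t)\ge t\,\omega(e^{-t})$. Thus $\rho_\omega(t)\le\sigma(t)$ for large $t$, and R1 applies.

**R3.** Take $\tilde u=|x|^{1/p}u$. By P1, $|D^j\tilde u|\le C|x|^{1+1/p-j}$, which tends to zero at the origin for $j\le k$. So $\tilde u\in C^k$. By P3, eventually $\frac d{dt}|x|\le-\frac12|x|^{1+1/p}$, which gives the rate. ∎

**Remark 3.** By L1, the rate in R1 is optimal for *every* modulus, up to a constant rescaling of time. Propositions 3 and 4 give the middle column of the table in Section 1. In the last column, the Lipschitz entry is Gronwall's inequality. The $C^1$ entry is L1 with a modulus of continuity of $Du$ at zero. The other two entries are L1 with $\omega(r)=r^\alpha$ and $\omega(r)=r$.

## 5. Nonholonomic Integrator and Systems in Chained Form

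For the integrator $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_2u_1$, the regulator of [15] is

$$u_1=-x_2x_3,\qquad u_2=x_1x_3-H_\ell\,x_2,\qquad H_\ell=\tfrac12(x_1^2+x_2^2).$$

Outside its inadmissible set, the ratio $c=x_3/H_\ell$ is a nonzero constant of motion. Let $\vartheta$ be the polar angle of $(x_1,x_2)$. In the time variable $\int H_\ell\,dt$,

$$\vartheta'=c-\sin\vartheta\cos\vartheta,\qquad(\log H_\ell)'=-2\sin^2\vartheta .$$

No solution has $\sin\vartheta\equiv0$. By compactness, $1/H_\ell$ grows over each unit interval by a factor between two constants larger than one. Hence $t\asymp1/H_\ell$ and $|x(t)|\asymp t^{-1/2}$ for large $t$.

This controller is therefore optimal in the passivity-based class of L2, where the cost $\int_0^\infty|x|^2dt$ is infinite for almost every converging trajectory. Claim R3, with $k=2$ and $p>1/2$, makes this cost finite. The energy $|x|^2$ then never exceeds an earlier value by more than the factor $(1+\delta)^2$.

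For the chained form $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_{j+1}=x_ju_1$ ($2\le j<n$), the chart of Lemma 1 is explicit. With $\mathcal N$ the lower shift matrix, take

$$s=x_1,\qquad y=x_2,\qquad z=e^{-x_1\mathcal N}(x_3,\dots,x_n)^\top .$$

Then $B=0$, $L=n-2$, and $A=a(s)$ has entries $(-s)^j/j!$ for $0\le j<L$. For $n=3$, an active pulse raises $x_2$ to approximately $x_3/(\mu_0x_1)$, where $x_3$ is read at the start of the pulse and $x_1$ at its peak. The quotient in Astolfi's law is thus produced by the dynamics, while the feedback gains stay bounded.

## 6. Concluding remarks

Once a null set of initial conditions is discarded, exponential convergence is compatible with Lyapunov stability and Lipschitz, time-invariant feedback for every system (1). Up to class $C^2$, the best decay rate is determined by the regularity of the feedback alone.

The results concern asymptotic rates. We give no bound on the duration of the transient. The gains $K_i$ are calibrated to the model, and no robustness is claimed.

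For $k\ge3$ we have shown only that the supremum of the decay exponents of $C^k$ regulators lies between $1/(k-1)$ and $1$. We do not know whether a $C^\infty$ regulator of the nonholonomic integrator can beat $t^{-1/2}$. By L2, it could not dissipate a smooth nondegenerate energy.

## Appendix A. Proof of Lemma 1

*A nonsingular curve.* For a polynomial control $v(t)$, let $\phi_t$ be the flow of $S(x)v(t)$ starting at time zero, and put

$$\beta_i(t)=D\phi_t(0)^{-1}S_i(\phi_t(0)).$$

We first find $v$, with $v(0)\ne0$, such that the derivatives $\beta_i^{(j)}(0)$, $j\ge0$, span $\mathbb R^n$.

We use the nilpotent approximation [3]. There are local coordinates and linear dilations $\delta_\varepsilon$ such that $\varepsilon\,\delta_\varepsilon^*S_i\to\hat S_i$ in $C^\infty_{\rm loc}$ as $\varepsilon\to0$. The fields $\hat S_i$ are polynomial and bracket-generating.

For the system $\hat S$, consider the endpoint map from the origin, defined on an open subset of $L^2([0,1];\mathbb R^m)$. It is $C^1$. It has a regular point, because the proof of Chow's theorem provides a composition of $n$ flows that has rank $n$ as a function of the flow times. Regular points form an open set, so one of them is a polynomial $v$ with $v(0)\ne0$.

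Regularity means that the corresponding vectors $\hat\beta_i(t)$, $t\in[0,1]$, span $\mathbb R^n$. They are analytic in $t$, so finitely many of their derivatives at zero already span. This is an open condition on a finite jet of the fields. It therefore holds for $\varepsilon\,\delta_\varepsilon^*S_i$ with small $\varepsilon$, that is, for $S$ with the control $\varepsilon v$. Rename this control $v$.

*The chart.* The curve $\phi_t(0)$ is embedded near $t=0$. Extend its velocity to a horizontal field $X_0$, and complete this to a local horizontal frame $X_0,\dots,X_{m-1}$. Let $E:\mathbb R^d\to\mathbb R^n$ be linear, with range complementary to that of $S(0)$. Define

$$\Phi(s,y,z)=\exp\Big(\sum_{j=1}^{m-1}y_jX_j\Big)\circ\exp(sX_0)(Ez).$$

This is a chart near zero, and the curve is its $s$-axis. On $\{y=0\}$ we have $\partial_s=X_0$ and $\partial_{y_j}=X_j$. The horizontal space is thus the graph of a linear map $(\dot s,\dot y)\mapsto\dot z$ that vanishes on $\{y=0\}$. Hadamard's lemma gives (4).

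*The rank condition.* If (5) failed for every $L$, some $\eta\ne0$ would make $\eta^\top a(s)$ vanish to infinite order at zero. The one-form

$$\Theta=\eta^\top\big(dz-Ay\,ds-B[y,dy]\big)$$

annihilates horizontal vectors. On the $s$-axis it satisfies $\iota_{\partial_s}d\Theta=\eta^\top a(s)\,dy$. By Cartan's formula, $\frac d{dt}(\phi_t^*\Theta)_0$ vanishes to infinite order at $t=0$.

Since $(\phi_t^*\Theta)_0(\beta_i(t))\equiv0$, the nonzero covector $\Theta_0$ annihilates every $\beta_i^{(j)}(0)$. This contradicts the choice of $v$. ∎

## References

1. A. Astolfi, Discontinuous control of nonholonomic systems, *Systems & Control Letters* 27 (1996), 37–45.
2. K. J. Åström, J. Aracil and F. Gordillo, A family of smooth controllers for swinging up a pendulum, *Automatica* 44 (2008), 1841–1848.
3. A. Bellaïche, The tangent space in sub-Riemannian geometry, in *Sub-Riemannian Geometry*, Birkhäuser, 1996, 1–78.
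4. R. W. Brockett, Asymptotic stability and feedback stabilization, in *Differential Geometric Control Theory*, Birkhäuser, 1983, 181–191.
5. J. Carr, *Applications of Centre Manifold Theory*, Springer, 1981.
6. J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, *Mathematics of Control, Signals, and Systems* 5 (1992), 295–312.
7. V. Grushkovskaya, M. Hraničková and A. Zuyev, Hyperexponential stabilization of nonholonomic systems by oscillating controls, arXiv:2611.15324.
8. R. T. M'Closkey and R. M. Murray, Exponential stabilization of driftless nonlinear control systems using homogeneous feedback, *IEEE Trans. Automatic Control* 42 (1997), 614–628.
9. A. Rantzer, A dual to Lyapunov's stability theorem, *Systems & Control Letters* 42 (2001), 161–168.
10. L. Rifford, Stratified semiconcave control-Lyapunov functions and the stabilization problem, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 22 (2005), 343–384.
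11. L. Rifford and E. Trélat, On the stabilization problem for nonholonomic distributions, *J. Eur. Math. Soc.* 11 (2009), 223–255.
12. T. Shinbrot, E. Ott, C. Grebogi and J. A. Yorke, Using chaos to direct trajectories to targets, *Physical Review Letters* 65 (1990), 3215–3218.
13. E. D. Sontag, Universal nonsingular controls, *Systems & Control Letters* 19 (1992), 221–224.
14. V. Todorovski, K. H. Kim, A. Astolfi and M. Krstic, Global exponential stabilization of the kinematic bicycle model of a car in polar coordinates, arXiv:2607.26442.
15. B. Yi, R. Ortega and W. Zhang, Smooth, time-invariant regulation of nonholonomic systems via energy pumping-and-damping, arXiv:1812.11538.
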